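\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Piecewise monotone first stage]{Minimax lower bounds in additively
separable triangular models with a piecewise monotone first stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A first stage that is monotone in its unobservable allows an outcome function
with $m$ derivatives to be estimated at the regression rate $n^{-m/(2m+1)}$.
We show that this rate is lost when the first stage has two monotone pieces,
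or two latent regimes. With $k$ regimes the minimax rate is no faster than
$n^{-m/((4k-2)m+1)}$, so with two it is slower than $n^{-1/6}$ for every $m$.
The bound holds for every smooth positive density of the regressor and the
instrument on a rectangle, with the instrument relevant at interior points.
It is proved with logistic errors, a known distribution of the unobservables,
and regimes whose first stages are arbitrarily close. When the regime is the
only source of endogeneity and the errors have exponential tails, the exponent
is attained for every $k$ if the error distributions are known, and for $k=2$
if they are unknown with separated means. We also construct two-regime
alternatives that no test can detect and along which confidence bands that
shrink faster than $n^{-1/4}$ under the monotone model have coverage tending
to zero.
\end{abstract}

\maketitle

\section{Introduction}

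We ask how accurately the function $g$ can be estimated in the system
\begin{align}
Y&=g(X)+\varepsilon,\label{eq:model}\\
X&=h_J(Z,\eta),\qquad J\in\{1,\dots,k\}.\nonumber
\end{align}
The scalars $(Y,X,Z)$ are observed. The unobservables $(\varepsilon,\eta,J)$
are independent of the instrument $Z$, and each of the unknown functions
$h_1,\dots,h_k$ is strictly increasing in its second argument. We call $J$
the regime.

The case $k=1$ is the model of Sunada (2026). He expresses $g$ in closed
form, estimates it at the rate $n^{-m/(2m+1)}$ when the model has $m\ge4$
derivatives, and shows that this rate is optimal. A nonseparable first stage
thus removes the ill-posedness of nonparametric instrumental regression at no
cost in the rate. His motivation for nonseparability is that first stages
come from equilibrium conditions. The same motivation leads to
(\ref{eq:model}): a market can have several equilibria, and firms can switch
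between collusion and competition without the econometrician knowing when
(Porter, 1983). One might expect a finite number of regimes, each satisfying
all of his assumptions, to affect only the constants. We show that it changes
the exponent.

Write
\[
\kappa_k=\frac{m}{(4k-2)m+1}.
\]
We obtain three results. First, the minimax rate for $g$ is no faster than
$n^{-\kappa_k}$ at a point, and no faster than $(\log n/n)^{\kappa_k}$ in the
supremum norm. At $m=4$ the exponent falls from $4/9$ to $4/25$ with a second
regime, and to $4/41$ with a third. The bound holds for any fixed smooth
positive density of $(X,Z)$ on a rectangle under which the instrument is
relevant. It uses one known distribution of $(\varepsilon,\eta,J)$, with
$\varepsilon$ logistic, and regimes whose first stages are as close to each
other as one likes. In particular it is not caused by a weak instrument.

Second, a specification test cannot protect against a second regime. There
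are two-regime models that are asymptotically indistinguishable from a fixed
one-regime model, although their outcome functions differ from it by
$n^{-1/4}$. Along them a confidence band that shrinks faster than this under
the one-regime model has coverage tending to zero.

Third, the exponent $\kappa_k$ is exact in the submodel where the lower bound
is proved. Suppose that $X$ is endogenous only through the regime and that the
errors have exponential tails. We construct estimators that attain both rates
for any known error distributions. For $k=2$ the uniform rate is also attained
with unknown error distributions whose means are separated. For general $k$
and unknown error distributions we obtain some polynomial rate. When $X$ is
also endogenous within regimes, the lower bound continues to apply, but we
have no upper bound.

The control function literature (Newey, Powell and Vella, 1999; Imbens and
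Newey, 2009; Torgovitsky, 2015) assumes a first stage that is monotone in a
scalar unobservable. Kasy (2011) shows that control functions generally fail
to exist under richer first-stage heterogeneity, and Hoderlein, Holzmann and
Meister (2017) study triangular models with random coefficients. Without a
first-stage equation, Hall and Horowitz (2005) and Chen and Reiss (2011) give
minimax rates under $\E[\varepsilon|Z]=0$. Their lower bounds do not apply to
(\ref{eq:model}), which imposes full independence and a bounded number of
regimes. To our knowledge, the best lower bound previously available for
(\ref{eq:model}) with a strong instrument is the regression bound of Stone
(1980), used in Proposition 3.6 of Sunada (2026).

The mechanism behind our bound is a singular information matrix, a phenomenon
studied in parametric selection and skew-symmetric models by Lee and Chesher
(1986), Rotnitzky et al.\ (2000) and Hallin and Ley (2014). They observe that
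the sign of the singular parameter can be harder to learn than its magnitude,
and our case $k=2$ rests on that idea. The exponent $1/(4k-2)$ also appears in
the estimation of $k$-component mixing distributions (Heinrich and Kahn, 2018;
Wu and Yang, 2020). There it comes from unknown components that merge. Here
the components are fixed, distinct and known, and the difficulty is to tell a
common shift from a change in their weights. Our estimator uses the low rank
that a finitely valued confounder induces, as Sgouritsa et al.\ (2013) do for
a different purpose. Kitamura and Laage (2018) identify mixture regressions
from non-parallel component regressions, whereas ours are parallel.

Section \ref{sec:lower} states the lower bounds and their consequence for
inference. Section \ref{sec:est} defines the estimators and gives their rates.
The two appendices contain the proofs.

\section{Lower bounds}\label{sec:lower}

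\subsection{Rates of convergence}

Let $\mathcal X=[-1,1]$ and $\mathcal Z=[0,1]$. Fix integers $m,k\ge1$ and a
constant $B>0$. Let $\mathcal G$ be the set of $m$ times continuously
differentiable functions on $\mathcal X$ with $g(0)=0$ and
$\|g\|_{C^m}\le B$, where $\|\cdot\|_{C^m}$ is the largest supremum norm of a
derivative of order at most $m$. A structure $P$ consists of an outcome
function $g_P$, the first stages, and the distributions of $Z$ and of the
unobservables. We write $P^n$ for the law of a random sample of $n$ copies of
$(Y,X,Z)$.

Throughout this section the distribution of $(X,Z)$ is held fixed.

\begin{assumption}\label{as:design}
(i) $(X,Z)$ has support $\mathcal X\times\mathcal Z$ and a positive,
infinitely differentiable density there. (ii) $V(x|z)=F_{X|Z}(x|z)$ satisfies
$\nabla_zV(x|z)\ne0$ for all $x\in(-1,1)$ and $z\in\mathcal Z$.
\end{assumption}

An example is $f_{X|Z}(x|z)\propto e^{xz}$ with $Z$ uniform. It also satisfies
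the completeness condition of nonparametric instrumental regression.

We fix the distribution of the unobservables as well. With
$L(u)=1/(1+e^{-u})$, let
\begin{equation}\label{eq:unobs}
\varepsilon\sim L,\qquad
J-1\mid\varepsilon\sim\mathrm{Binomial}(k-1,L(\varepsilon)),\qquad
\eta\sim U[0,1],\qquad \eta\indep(\varepsilon,J).
\end{equation}
Each regime has probability $1/k$. For $k=2$ this is a logistic error with
logit selection into regimes.

Let $V_j(x|z)$ be the distribution function of $X$ given $Z=z$ and $J=j$. For
$\omega\in(0,1)$, let $\mathcal Q_k(\omega)$ be the set of structures
(\ref{eq:model}) that have the fixed distribution of $(X,Z)$, unobservables
distributed as in (\ref{eq:unobs}), an outcome function in $\mathcal G$, and
first stages satisfying, for each $j$,
\begin{equation}\label{eq:close}
\nabla_xV_j=(1+\rho_j)f_{X|Z}\quad\text{with }\|\rho_j\|_{C^m}\le\omega,
\qquad
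|\nabla_zV_j-\nabla_zV|\le\omega|\nabla_zV|.
\end{equation}
The instrument therefore moves $X$ in the same direction in every regime, and
for small $\omega$ by nearly the same amount. Conditionally on $J$, each
member of $\mathcal Q_k(\omega)$ satisfies Assumptions 2.1--2.5 of Sunada
(2026), and its joint density has $m$ derivatives bounded uniformly over the
class. If $J$ were observed, the rate would be $n^{-m/(2m+1)}$.

\begin{thm}\label{thm:lower}
Let Assumption \ref{as:design} hold and let $\omega\in(0,1)$.

(i) For each $x\in(-1,1)\setminus\{0\}$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde g_n}\ \sup_{P\in\mathcal Q_k(\omega)}
P^n\big(|\tilde g_n(x)-g_P(x)|\ge cn^{-\kappa_k}\big)>0.
\]

(ii) For each compact interval $\mathcal X_0\subset(-1,1)\setminus\{0\}$ of
positive length there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde g_n}\ \sup_{P\in\mathcal Q_k(\omega)}
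P^n\Big(\sup_{x\in\mathcal X_0}|\tilde g_n(x)-g_P(x)|
\ge c(\log n/n)^{\kappa_k}\Big)>0.
\]
Both infima are over all estimators.
\end{thm}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The bounds pass to every larger class, including classes in which the
distribution of the unobservables is unknown and $\varepsilon$ depends on
$\eta$. They are worst-case statements: we do not claim that every error
distribution is as unfavorable as (\ref{eq:unobs}).

The case $k=2$ shows where the exponent comes from. Let $f=L'$. The error
densities in the two regimes are $f+f'$ and $f-f'$. Suppose that $g(x)=\theta$
and that the first regime has probability $(1+\theta)/2$ given $(X,Z)=(x,z)$.
The conditional density of $Y$ is then
\begin{equation}\label{eq:two}
f(y-\theta)+\theta f'(y-\theta)
=f(y)-\tfrac12\theta^2f''(y)+\tfrac13\theta^3f'''(y)+\cdots.
\end{equation}
The shift and the change in composition cancel at first order, and the sign
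of $\theta$ first appears at third order. A perturbation of width $b$ and
height $b^m$ can therefore be confused with its negative when
$nb\cdot b^{6m}$ is bounded. With $k$ regimes, the diagonal Pad\'e approximant
of the exponential function supplies weights that hide the sign up to order
$2k-1$.

The construction must also keep $J$ independent of $Z$. This is a constraint
on the conditional moments $\E[g(X)^r|Z]$ for $r<k$, because the weights are
polynomials in $g$. We meet it exactly by adjusting the weights away from the
perturbation. Even powers need the same adjustment under either sign. For the
odd powers we use a perturbation all of whose odd powers have many vanishing
moments.

\begin{rem}
Every member of $\mathcal Q_k(\omega)$ can be written with a single scalar
first-stage unobservable. Put $\tilde\eta=J-1+\eta$ for odd $J$ and
$\tilde\eta=J-\eta$ for even $J$. Then $X=h(Z,\tilde\eta)$, where $h(z,\cdot)$
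is continuous on $[0,k]$ with $k$ monotone pieces. Weakening ``increasing'' to
``unimodal'' in the monotone model is thus enough to lose the regression rate.
$\blacksquare$
\end{rem}

\begin{rem}
In every $\mathcal Q_k(\omega)$ the error is standard logistic and independent
of $Z$, and $\kappa_k\to0$. Without a bound on the number of regimes, full
independence and a known error distribution therefore yield no polynomial
minimax rate under Assumption \ref{as:design}. $\blacksquare$
\end{rem}

\subsection{Inference}

Let $P_0\in\mathcal Q_2(\omega)$ be the structure with $g=0$ and $h_1=h_2$.
The regime plays no role in it, so it belongs to the monotone model.

\begin{prop}\label{prop:test}
Let Assumption \ref{as:design} hold, let $x\in(-1,1)\setminus\{0\}$, and let
$0<r_n=o(n^{-m/(4m+1)})$. For all large $n$ there is
$P_n\in\mathcal Q_2(\omega)$ with $g_{P_n}(x)=r_n$, such that the total
variation distance between $P_n^n$ and $P_0^n$ tends to zero.
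\end{prop}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The choice $r_n=n^{-1/4}$ is allowed for every $m$. Along this sequence, no
test of the monotone model has asymptotic power above its level. Moreover, a
confidence interval for $g(x)$ that lies inside $(-n^{-1/4},n^{-1/4})$ with
probability tending to one under $P_0$ does so under $P_n$, and so its
coverage under $P_n$ tends to zero. This includes the band in Theorem 3.8 of
Sunada (2026). Under that theorem's conditions its center and width at $P_0$
are $O_p(\{\log n/(nh_x)\}^{1/2})$, and his Assumption 3.4 forces the
bandwidth $h_x$ to satisfy $nh_x/n^{4/5}\to\infty$.

\section{Estimation}\label{sec:est}

We now show that $\kappa_k$ is the exact exponent on $\mathcal Q_k(\omega)$
and on much larger classes. Fix a constant $B_1>1$.

\begin{assumption}\label{as:est}
(i) $\varepsilon$ and $\eta$ are independent given $J$. (ii)
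$g\in\mathcal G$, and $X$ has support $\mathcal X$ and a density with values
in $[1/B_1,B_1]$ there. (iii) The distribution $F_j$ of $\varepsilon$ given
$J=j$ satisfies $\int\exp(|u|/B_1)\,\mathrm dF_j(u)\le B_1$ for each $j$.
\end{assumption}

Part (i) says that $X$ is endogenous only through the regime. For $k=1$ it
gives the exogenous submodel from which the regression lower bound is
obtained. No smoothness is required of the first stages. Let $\mathcal R_k$ be
the set of structures (\ref{eq:model}) satisfying Assumption \ref{as:est}. It
contains $\mathcal Q_k(\omega)$ when $B_1$ is large.

The estimator is built from moments. Let $\mathbb S_R$ be the space of real
power series $y=y_0+y_1t+\dots+y_Rt^R$, multiplied modulo $t^{R+1}$, with the
Euclidean norm of the coefficients. An expression such as $e^{tY}$ denotes its
truncated Taylor series. Put
\[
M_j=\int e^{tu}\,\mathrm dF_j(u),\qquad \mu_x=\E[e^{t\varepsilon}|X=x].
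\]
Assumption \ref{as:est}(i) and the independence of $Z$ give
$\varepsilon\indep X\mid J$. Hence $\mu_x=\sum_jP(J=j|X=x)M_j$, which stays in
a subspace of dimension at most $k$ as $x$ varies. We look for a function
whose residuals have the same property. For $\gamma\in\mathcal G$ and a
subspace $A\subset\mathbb S_R$, define
\[
T_n(\gamma,A)=\sup_I\ \operatorname{dist}\Big(
\frac1n\sum_{i=1}^n\one\{X_i\in I\}\,e^{t(Y_i-\gamma(X_i))},\ A\Big),
\]
where $I$ ranges over the subintervals of $\mathcal X$ of length at most $b$.
Let $(\hat g,\hat A)$ minimize $T_n$ to within $1/n$ over
$\mathcal G\times\mathfrak A$. The order $R$, the bandwidth $b$ and the family
$\mathfrak A$ of subspaces are specified for each case in Appendix
\ref{app:est}. The criterion is continuous, so the minimization can be carried
out over a countable dense set, which makes $\hat g$ measurable.

\begin{thm}\label{thm:upper}
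Each of the following bounds holds uniformly over the class named in it.

(i) Let $F_1,\dots,F_k$ be known. Over the members of $\mathcal R_k$ with
these error distributions,
\[
\|\hat g-g\|_\infty=O_p\big((\log n/n)^{\kappa_k}\big).
\]
For each $x\in\mathcal X$, a local refinement $\tilde g$ of $\hat g$ satisfies
$\tilde g(x)-g(x)=O_p(n^{-\kappa_k})$.

(ii) Let $k=2$ and let $F_1,F_2$ be unknown. Over the members of
$\mathcal R_2$ in which the means of $F_1$ and $F_2$ differ by at least
$1/B_1$,
\[
\|\hat g-g\|_\infty=O_p\big((\log n/n)^{m/(6m+1)}\big).
\]

(iii) Let $k$ be arbitrary and let $F_1,\dots,F_k$ be unknown. There is
$\alpha>0$ such that $\|\hat g-g\|_\infty=O_p(n^{-\alpha})$ over
$\mathcal R_k$.
\end{thm}

\begin{proof}
See Appendix \ref{app:est}.
\end{proof}

By part (i), both rates in Theorem \ref{thm:lower} are the exact minimax rates
on $\mathcal Q_k(\omega)$, and no other known error distributions in
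$\mathcal R_k$ give a slower rate than (\ref{eq:unobs}). For $k=2$ the regime
means under (\ref{eq:unobs}) are $-1$ and $1$. The class in part (ii)
therefore contains $\mathcal Q_2(\omega)$ when $B_1$ is large, and its minimax
rate in the supremum norm is exactly $(\log n/n)^{m/(6m+1)}$. Part (iii) shows
in particular that $g$ is identified on $\mathcal R_k$.

\begin{rem}
None of these estimators uses $Z$. On $\mathcal Q_k(\omega)$ the instrument is
valid and is relevant in every regime, yet discarding it does not change the
minimax rate. $\blacksquare$
\end{rem}

\begin{rem}
Two questions remain open. For $k\ge3$ and unknown error distributions we do
not determine the exponent, which may be smaller than $\kappa_k$. For $k\ge2$
without Assumption \ref{as:est}(i), we establish neither identification nor an
upper bound. $\blacksquare$
\end{rem}

\appendix

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:test}}
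\label{app:lower}

In both appendices $D=(2k-1)m$, so that $\kappa_k=m/(2D+1)$. The positive
constants $c$ and $C$ may change from line to line. They do not depend on $n$,
on $b$, or on the member of the class under consideration.

Under (\ref{eq:unobs}) the density of $\varepsilon$ in regime $j$ is
\[
f_j=k\binom{k-1}{j-1}L^{j-1}(1-L)^{k-j}f,\qquad f=L'=L(1-L).
\]
By induction, $f^{(r)}$ is $f$ times a polynomial of degree $r$ in $L$. The
Bernstein polynomials of degree $k-1$ span the polynomials of degree at most
$k-1$, so there are constants $\beta_{jr}$ with
\begin{equation}\label{eq:bern}
f=\frac1k\sum_{j=1}^kf_j,\qquad
f^{(r)}=\frac1k\sum_{j=1}^k\beta_{jr}f_j,\qquad
\sum_{j=1}^k\beta_{jr}=0\qquad(1\le r\le k-1).
\end{equation}
The last identity follows by integrating the second. Since $|f'|\le f$, we
also have, for $|\theta|\le1$ and each fixed $r$,
\begin{equation}\label{eq:env}
f(y-\theta)\ge e^{-1}f(y),\qquad |f^{(r)}(y-\theta)|\le Cf(y).
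\end{equation}

\begin{lem}\label{lem:pade}
There are constants $a_0=1,a_1,\dots,a_{k-1}$ such that
\[
\Gamma_\theta(y)=\sum_{r=0}^{k-1}a_r(2\theta)^rf^{(r)}(y-\theta)
\]
satisfies $|\Gamma_\theta-\Gamma_{-\theta}|\le C|\theta|^{2k-1}f$ for
$|\theta|\le1$. If $k\ge2$, then also $|\Gamma_\theta-f|\le C\theta^2f$.
\end{lem}

\begin{proof}
We use the classical integral formula for the Pad\'e approximant. Let
$w(u)=(1/4-u^2)^{k-1}$. It is even, and its derivatives of order below $k-1$
vanish at $\pm1/2$. Repeated integration by parts gives
\[
s^{2k-1}\int_{-1/2}^{1/2}w(u)e^{su}\,\mathrm du=e^{s/2}N(-s)-e^{-s/2}N(s),
\qquad
N(s)=\sum_{l=k-1}^{2k-2}w^{(l)}(1/2)\,s^{2k-2-l}.
\]
Here $N(0)=w^{(2k-2)}\ne0$. Define $a_r$ by $N(s)/N(0)=\sum_ra_rs^r$. By the
display, the Taylor coefficients of $e^{-s}N(2s)/N(0)$ of odd order below
$2k-1$ vanish.

The coefficient of $\theta^l$ in the Taylor expansion of $\Gamma_\theta(y)$ is
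$f^{(l)}(y)$ times the coefficient of $s^l$ in $e^{-s}N(2s)/N(0)$. By
(\ref{eq:env}), each derivative of $\Gamma_\theta(y)$ in $\theta$ is bounded
by $Cf(y)$ on $|\theta|\le1$. Taylor's theorem gives both bounds.
\end{proof}

Fix $\mathcal X_0$ as in Theorem \ref{thm:lower}(ii). For the statements about
a point $x$, take $\mathcal X_0$ to contain $x$ in its interior. Fix a smooth
function $\chi\ge0$, not identically zero, with compact support in
$(-1,1)\setminus\mathcal X_0$. For a smooth $g$ supported in $\mathcal X_0$,
put
\[
\lambda_r^g(z)=\frac{\E[(2g(X))^r|Z=z]}{\E[\chi(X)|Z=z]},\qquad 1\le r\le k-1.
\]
The expectations are under the fixed distribution of $(X,Z)$.

\begin{lem}\label{lem:structure}
There is $\omega_0>0$ with the following property. For each smooth $g$
supported in $\mathcal X_0$ with $\|g\|_{C^m}\le\omega_0$, there is
$P_g\in\mathcal Q_k(\omega)$ with outcome function $g$ under which the density
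of $Y$ given $(X,Z)=(x,z)$ is
\begin{equation}\label{eq:dens}
p_g(y|x,z)=\Gamma_{g(x)}(y)-\chi(x)\sum_{r=1}^{k-1}a_r\lambda_r^g(z)f^{(r)}(y)
\ \ge\ cf(y).
\end{equation}
For $g=0$ all the regimes have the same first stage.
\end{lem}

\begin{proof}
Take $\omega_0\le\min\{1,B\}$ and set
\[
c_r(x,z)=a_r\big\{(2g(x))^r-\chi(x)\lambda_r^g(z)\big\},\qquad
\rho_j=\sum_{r=1}^{k-1}\beta_{jr}c_r.
\]
The denominator of $\lambda_r^g$ is smooth and bounded away from zero, so
$\|\rho_j\|_{C^m}\le C\omega_0$. This is at most $\omega$ for small
$\omega_0$. By the choice of $\lambda_r^g$, $\E[\rho_j(X,Z)|Z=z]=0$ for every
$z$. Hence $(1+\rho_j)f_{X|Z}$ is a positive conditional density on
$\mathcal X$. Let $V_j$ be its distribution function and $h_j(z,\cdot)$ its
quantile function.

Draw $(\varepsilon,\eta,J)$ from (\ref{eq:unobs}), independently of $Z$, and
generate $(Y,X)$ by (\ref{eq:model}). Since $\sum_j\rho_j=0$ by
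(\ref{eq:bern}), the pair $(X,Z)$ has the prescribed distribution.

The difference $V_j-V=\int_{-1}^x\rho_jf_{X|Z}$ vanishes when $x$ is outside
the convex hull of $\mathcal X_0\cup\operatorname{supp}\chi$. That hull is a
compact subset of $(-1,1)$. On it $|\nabla_zV|\ge c$ by Assumption
\ref{as:design}, while $|\nabla_z(V_j-V)|\le C\omega_0$. So (\ref{eq:close})
holds for small $\omega_0$.

Finally, $P(J=j|X=x,Z=z)=(1+\rho_j(x,z))/k$ and
$\varepsilon\indep(X,Z)\mid J$. The density of $\varepsilon$ given $(x,z)$ is
therefore
\[
\frac1k\sum_j(1+\rho_j)f_j=f+\sum_{r=1}^{k-1}c_rf^{(r)}\ \ge\ (1-\omega)f.
\]
Evaluate it at $y-g(x)$. Since $g(x)=0$ wherever $\chi(x)\ne0$, this gives the
equality in (\ref{eq:dens}), and (\ref{eq:env}) gives the inequality.
\end{proof}

We next choose the perturbation, using the Prouhet--Thue--Morse signs
$\sigma_i\in\{-1,1\}$ defined by
\[
\prod_{l=0}^{D-1}\big(1-s^{2^l}\big)=\sum_{i=0}^{2^D-1}\sigma_is^i.
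\]
The left side has a zero of order $D$ at $s=1$, so $\sum_i\sigma_iq(i)=0$ for
every polynomial $q$ of degree below $D$. Let $\psi_0$ be smooth, with support
in $(-1/2,1/2)$ and $\psi_0(0)=1$, and put
\[
\psi(u)=\sum_{i=0}^{2^D-1}\sigma_i\psi_0(2^Du-i).
\]
Then $\psi$ is supported in $(-1,1)$ and $\psi(0)=1$. The summands have
disjoint supports, so for odd $r$ we have
$\psi(u)^r=\sum_i\sigma_i\psi_0(2^Du-i)^r$. Consequently
\begin{equation}\label{eq:moments}
\int\psi(u)^ru^l\,\mathrm du=0\qquad\text{for all odd $r$ and all }0\le l<D.
\end{equation}

For $b\le1$ and $[\xi-b,\xi+b]\subset\mathcal X_0$, define the bump
$\phi_\xi(x)=\omega_1b^m\psi((x-\xi)/b)$. Choose the constant $\omega_1>0$ so
that $\omega_1\|\psi\|_{C^m}\le\omega_0$. Lemma \ref{lem:structure} then
applies to every signed sum of bumps whose intervals $(\xi-b,\xi+b)$ are
disjoint. Expanding $f_{X|Z}(\xi+bu|z)$ in $u$ to order $D$ and using
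(\ref{eq:moments}) gives
\begin{equation}\label{eq:odd}
\sup_z\big|\E[\phi_\xi(X)^r|Z=z]\big|\le Cb^{D+1}\qquad\text{for odd }r<k.
\end{equation}

\begin{lem}\label{lem:flip}
Let $g$ be a sum of bumps on disjoint intervals, one of which is $\phi_\xi$,
and let $\bar g=g-2\phi_\xi$. The Kullback--Leibler divergence satisfies
$\mathrm{KL}(P^n_{\bar g},P^n_g)\le Cnb^{2D+1}$.
\end{lem}

\begin{proof}
For even $r$, $g^r=\bar g^r$, so $\lambda_r^g=\lambda_r^{\bar g}$. For odd
$r$, $g^r-\bar g^r=2\phi_\xi^r$, so
$|\lambda_r^g-\lambda_r^{\bar g}|\le Cb^{D+1}$ by (\ref{eq:odd}). Also
$\bar g=-g$ on $[\xi-b,\xi+b]$, $\bar g=g$ elsewhere, and $|g|\le Cb^m$. Lemma
\ref{lem:pade} and (\ref{eq:dens}) give
\[
|p_g-p_{\bar g}|(y|x,z)\le Cf(y)\big\{b^D\one\{|x-\xi|\le b\}+b^{D+1}\big\}.
\]
The two structures share the distribution of $(X,Z)$, whose density is
bounded, and $p_g\ge cf$. The chi-square divergence for one observation is
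thus at most $Cb^{2D+1}$. It bounds the Kullback--Leibler divergence, which
adds over observations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5). If two
distributions have Kullback--Leibler divergence at most $C$, every test
between them errs with probability at least $e^{-C}/4$ under one of them. If
$M\to\infty$ distributions each have divergence at most $(\log M)/10$ from a
further one, the largest error probability of any rule for selecting among the
$M+1$ stays bounded away from zero.

For (i), take $b=n^{-1/(2D+1)}$ and compare the outcome functions $\phi_x$ and
$-\phi_x$. The divergence is bounded by Lemma \ref{lem:flip}, and the values
at $x$ differ by $2\omega_1n^{-\kappa_k}$. An estimator with error below
$\omega_1n^{-\kappa_k}$ determines which is true, so the first fact proves
(i).

For (ii), take $b=(c_0\log n/n)^{1/(2D+1)}$. Place $M\ge c/b$ bumps
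$\phi_{\xi_1},\dots,\phi_{\xi_M}$ on disjoint intervals in $\mathcal X_0$. Let
$g_0$ be their sum and $g_i=g_0-2\phi_{\xi_i}$. These $M+1$ functions are at
pairwise distance at least $2\omega_1b^m$ in the supremum norm on
$\mathcal X_0$. By Lemma \ref{lem:flip},
$\mathrm{KL}(P^n_{g_i},P^n_{g_0})\le Cc_0\log n$. For small $c_0$ and large
$n$ this is at most $(\log M)/10$, so the second fact proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Take $k=2$, $b=(r_n/\omega_1)^{1/m}$ and $P_n=P_{\phi_x}$. The second bound of
Lemma \ref{lem:pade}, with (\ref{eq:dens}) and (\ref{eq:odd}), gives
\[
|p_{\phi_x}(y|u,z)-f(y)|\le Cf(y)\big\{b^{2m}\one\{|u-x|\le b\}+b^{3m+1}\big\}.
\]
Under $P_0$ the conditional density of $Y$ is $f$. Hence
$\mathrm{KL}(P_n^n,P_0^n)\le Cnb^{4m+1}\to0$, and Pinsker's inequality
completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:est}

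For a subspace $A\subset\mathbb S_R$, let $A^\perp$ be the set of linear
functionals that vanish on $A$. Write $d=g-\hat g$. For a scalar or vector
polynomial $p$, put $\|p\|_\delta=\max_{|\theta|\le\delta}|p(\theta)|$. For
polynomials of bounded degree, rescaling and the equivalence of norms give
three facts: the coefficient of $\theta^j$ is at most
$C\|p\|_\delta/\delta^j$; $\|p'\|_\delta\le C\|p\|_\delta/\delta$; and the
maximum of $|p|$ over either half of $[-\delta,\delta]$ is at least
$c\|p\|_\delta$.

Lemma \ref{lem:polya} is the algebraic fact behind identification. Lemmas
\ref{lem:emp} and \ref{lem:inv} turn identities of that kind into rates.

\begin{lem}\label{lem:polya}
Let $A$ and $\tilde A$ be subspaces of $\mathbb S_{2k-1}$ of dimension at most
$k$. There are a nonzero polynomial $\tau$ and functionals
$\ell^\circ_\theta\in A^\perp$ and $\ell_\theta\in\tilde A^\perp$, both
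polynomial in $\theta$, such that
\[
\ell^\circ_\theta(y)+\ell_\theta(e^{t\theta}y)=\tau(\theta)y_0
\qquad\text{for all }y\in\mathbb S_{2k-1}\text{ and }\theta\in\R.
\]
\end{lem}

\begin{proof}
The argument reduces to the two-point interpolation theorem of P\'olya (1931),
whose short proof we include. Identify a polynomial $p(w)=\sum_{r<2k}p_rw^r$
with the functional $y\mapsto\sum_rr!\,p_ry_r$. Composing this functional with
multiplication by $e^{t\theta}$ gives $p(w+\theta)$, and $y\mapsto y_0$ is the
polynomial $1$.

For each of $A^\perp$ and $\tilde A^\perp$ choose a basis of monic polynomials
of distinct degrees. The two lists together have at least $2k$ members. Let
$q\le2k-1$ be the least integer such that at least $q+1$ members have degree
at most $q$. If $q=0$, one list contains $1$ and we take $\tau=1$. Otherwise
at most $q-1$ members have degree below $q$ and at most two have degree $q$.
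Thus for each $i\le q$ at most $i+1$ members have degree at most $i$, with
equality at $i=q$.

Take these $q+1$ members and shift those from the second list by $\theta$. We
claim that they are linearly independent for large $\theta$. Replace $w$ by
$\theta w$ and divide each member of degree $r$ by $\theta^r$. As
$\theta\to\infty$ it converges to $w^r$ or to $(w+1)^r$, according to its
list. It suffices to show that these limits are independent.

A dependence would give a nonzero polynomial $p$, of some degree $i\le q$,
whose expansions about $0$ and $-1$ together have at most $i+1$ nonzero
coefficients. Let $z_r$ count the zeros among $p^{(r)}(0)$ and $p^{(r)}(-1)$.
Then $\sum_{r=0}^iz_r\ge i+1$. Let $\zeta_r$ count the distinct zeros of
$p^{(r)}$ in $[-1,0]$. We have $\zeta_0\ge z_0$, and Rolle's theorem gives
$\zeta_{r+1}\ge\zeta_r-1+z_{r+1}$. Hence $\zeta_i\ge1$. This is impossible
because $p^{(i)}$ is a nonzero constant.

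The determinant $\tau(\theta)$ of the $q+1$ polynomials is therefore not
identically zero. Cramer's rule writes the constant $\tau(\theta)$ as a
combination of them with coefficients polynomial in $\theta$.
\end{proof}

In each case below, $\mathfrak A$ contains a subspace $A_P$ that contains
$M_1,\dots,M_k$. Define the $\mathbb S_R$-valued measure
\[
\nu(I)=\frac1n\sum_{i=1}^n\one\{X_i\in I\}e^{tY_i}
-\E\big[\one\{X\in I\}e^{tY}\big],
\]
and let $e_n=1/n+\sup_I|\nu(I)|$, the supremum being over the intervals in
$T_n$.

\begin{lem}\label{lem:emp}
(i) If $n^{-1/3}\le b\le2$, then $e_n=O_p(\sqrt{b\log n/n})$ uniformly over
$\mathcal R_k$. (ii) For every interval $I$ in $T_n$ and every continuously
differentiable map $x\mapsto\ell^x\in\hat A^\perp$,
\[
\Big|\int_I\ell^x\big(e^{td(x)}\mu_x\big)f_X(x)\,\mathrm dx\Big|
\le Ce_n\sup_{x\in I}\big\{|\ell^x|+b|\partial_x\ell^x|\big\}.
\]
\end{lem}

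\begin{proof}
Part (i). By Assumption \ref{as:est}(iii), truncating $Y$ at $C\log n$ changes
no observation with probability tending to one, and changes the expectations
by $o(1/n)$. Consider intervals of length at most $b$ with endpoints on a grid
of mesh $1/n$. Each coordinate of a truncated summand has variance at most
$Cb$ and is bounded by $C(\log n)^R$. Bernstein's inequality and a union bound
over the $O(n^2)$ intervals give the stated order for them. With probability
tending to one no grid cell contains more than $C\log n$ observations. Passing
to arbitrary endpoints then costs at most $C(\log n)^{R+1}/n$, which is of
smaller order.

Part (ii). Suppose a vector measure has norm at most $\epsilon$ on every
subinterval of $I$. Integration by parts bounds the integral over $I$ of a
continuously differentiable function $\varphi$ against it by
\begin{equation}\label{eq:parts}
C\epsilon\Big\{\sup_I|\varphi|+\int_I|\varphi'|\Big\}.
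\end{equation}
Applied to $\nu$, this gives $|\int_Ie^{-t\gamma}\,\mathrm d\nu|\le Ce_n$ for
all $\gamma\in\mathcal G$. So the sample average in $T_n(\gamma,A)$ is within
$Ce_n$ of $\int_Ie^{t(g-\gamma)(x)}\mu_xf_X(x)\,\mathrm dx$. At $\gamma=g$
this integral lies in $A_P$. Hence
$T_n(\hat g,\hat A)\le T_n(g,A_P)+1/n\le Ce_n$. It follows that
$\int_Ie^{td(x)}\mu_xf_X(x)\,\mathrm dx$ is within $Ce_n$ of $\hat A$ for
every $I$. Now apply (\ref{eq:parts}) to the component of this measure
orthogonal to $\hat A$, with $\varphi(x)=\ell^x$.
\end{proof}

On any interval $I$ of length $b$, approximating $d$ by its Taylor polynomial
of degree $m-1$ gives
\begin{equation}\label{eq:interp}
\sup_I|d'|\le C\Big\{b^{-1}\sup_I|d|+b^{m-1}\Big\}.
\end{equation}

\begin{lem}\label{lem:inv}
Let $b\le1$ and $\delta=\|d\|_\infty\ge b^m$. Suppose that $\tau(\theta)$ and
$\ell_\theta\in\hat A^\perp$ are polynomials of bounded degree with
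$\ell_\theta(e^{t\theta}\mu_x)=\tau(\theta)$ for all $x$ and $\theta$. Then
$\|\tau\|_\delta\le C(e_n/b)\|\ell\|_\delta$.
\end{lem}

\begin{proof}
By (\ref{eq:interp}), $|d'|\le C\delta/b$. Since $d(0)=0$, the range of $d$
contains one half of $[-\delta,\delta]$. So
$|\tau(d(x_0))|\ge c\|\tau\|_\delta$ at some $x_0$. The derivative of
$\tau(d(x))$ is at most $C\|\tau\|_\delta/b$ in absolute value. On an interval
$I$ of length $cb$ containing $x_0$, the function $\tau(d(x))$ therefore keeps
its sign and has absolute value at least $c\|\tau\|_\delta$. Apply Lemma
\ref{lem:emp}(ii) on $I$ with $\ell^x=\ell_{d(x)}$. The left side is at least
$cb\|\tau\|_\delta$, and the right side is at most $Ce_n\|\ell\|_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
\emph{Step 1: the choice of $R$.} Regard the $M_j$ for the moment as
untruncated formal power series, and relabel them so that $M_1,\dots,M_{k'}$
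is a basis of their span. Let $\alpha_j$ and $\tilde\alpha_j$ be real
polynomials in $\theta$ of degree below $2k$. We claim that
\begin{equation}\label{eq:cong}
e^{t\theta}\sum_{j\le k'}\alpha_j(\theta)M_j(t)\equiv
\sum_{j\le k'}\tilde\alpha_j(\theta)M_j(t)\pmod{\theta^{2k}}
\end{equation}
implies $\alpha_j(0)=0$ for all $j$.

Apply Lemma \ref{lem:polya}, with the roles of $t$ and $\theta$ exchanged, to
the span of the $\alpha_j$ and the span of the $\tilde\alpha_j$. The resulting
identity is linear in $y$ and polynomial in $t$, so it remains valid when the
coefficients of $y$ are formal power series in $t$. At
$y=\sum_j\alpha_jM_j$ its left side vanishes by (\ref{eq:cong}). Thus a
nonzero polynomial in $t$ times $\sum_j\alpha_j(0)M_j(t)$ is zero, which
proves the claim.

The congruence (\ref{eq:cong}) is a system of linear equations in finitely
many unknowns, so finitely many of its equations imply the rest. The claim
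therefore still holds when (\ref{eq:cong}) is required only modulo $t^{R+1}$,
for some $R$ determined by $F_1,\dots,F_k$. Fix this $R$. Let $A$ be the span
of the $M_j$ in $\mathbb S_R$, and take $\mathfrak A=\{A\}$ and
$b=(\log n/n)^{1/(2D+1)}$.

\emph{Step 2: an identity of order at most $2k-1$.} Let $G(\theta)$ be the
matrix of the map $\alpha\mapsto e^{t\theta}\sum_j\alpha_jM_j$ from $\R^{k'}$
to $\mathbb S_R/A$. Its entries are polynomials in $\theta$. Write its Smith
normal form as $G=G_1\Sigma G_2$. Here $G_1$ and $G_2$ are polynomial matrices
with polynomial inverses, and $\Sigma$ is rectangular diagonal with entries
$s_1\mid s_2\mid\dots\mid s_{k'}$, a missing entry being read as zero.

Put $\tau=s_{k'}$. If $\theta^{2k}$ divided $\tau$, the last column
$\alpha(\theta)$ of $G_2^{-1}$ would satisfy
$G\alpha\equiv0\pmod{\theta^{2k}}$ with $\alpha(0)\ne0$, contradicting Step 1.
So $\tau$ has a nonzero coefficient of degree at most $2k-1$. Each $s_j$
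divides $\tau$, so there is a polynomial matrix $H$ with
$HG=\tau\cdot\mathrm{Id}$. Let $\ell_\theta(y)$ be the sum of the coordinates
of $H(\theta)(y+A)$. Then $\ell_\theta\in A^\perp$. Write
$\mu_x=\sum_{j\le k'}\alpha_jM_j$. Comparing constant terms gives
$\sum_j\alpha_j=1$, and therefore
\[
\ell_\theta(e^{t\theta}\mu_x)=\tau(\theta).
\]

\emph{Step 3: the uniform rate.} The polynomials $\tau$ and $\ell$ are fixed,
and $\delta=\|d\|_\infty\le2B$. So $\|\tau\|_\delta\ge c\delta^{2k-1}$ and
$\|\ell\|_\delta\le C$. By Lemma \ref{lem:inv}, either $\delta<b^m$ or
$\delta^{2k-1}\le Ce_n/b$. By Lemma \ref{lem:emp}(i), $e_n/b=O_p(b^D)$. Hence
$\delta=O_p(b^m)$, as required.

\emph{Step 4: the rate at a point.} Choose $\delta_0>0$ such that
$|\tau(\theta)|\ge c|\theta|^{2k-1}$ for $|\theta|\le2\delta_0$. Now let
$b=n^{-1/(2D+1)}$, and let $I_0\subset\mathcal X$ be an interval of length $b$
containing $x$. Let $\tilde g$ minimize $T_n(\gamma,A)$ to within $1/n$, with
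the supremum restricted to subintervals of $I_0$, over those
$\gamma\in\mathcal G$ that satisfy $\|\gamma-\hat g\|_\infty<\delta_0$.

By Step 3, $g$ is among these candidates with probability tending to one. On
that event Lemma \ref{lem:emp}(ii) holds with the same proof for
$d=g-\tilde g$, with $e_n$ computed over subintervals of $I_0$. The expected
supremum of the empirical process over a VC class is at most a constant times
the $L_2$ norm of its envelope (van der Vaart and Wellner, 1996, Theorem
2.14.1). Here that norm is $O(\sqrt b)$, so $e_n=O_p(\sqrt{b/n})$.

Let $\delta=\sup_{I_0}|d|\le2\delta_0$ and suppose $\delta\ge b^m$. By
(\ref{eq:interp}), $|d|\ge\delta/2$ on a subinterval of $I_0$ of length $cb$.
There $|\tau(d)|\ge c\delta^{2k-1}$, and $\tau(d)$ has constant sign. Lemma
\ref{lem:emp}(ii), applied to $u\mapsto\ell_{d(u)}$, gives
$\delta^{2k-1}\le Ce_n/b=O_p(b^D)$. Thus
$\delta=O_p(b^m)=O_p(n^{-\kappa_k})$.
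\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
Take $R=4$ and $b=(\log n/n)^{1/(6m+1)}$. Let $\mathfrak A$ consist of the
spans of $(M_1,M_2)$ over all pairs of error distributions allowed in the
class. Then $e_n/b=O_p(b^{3m})$. With $\delta=\|d\|_\infty$, it suffices to
show that $\delta^3\le Ce_n/b$ whenever $\delta\ge\max\{b^m,e_n/b\}$.

\emph{Step 1: coordinates.} Let $\bar\mu=\E[\mu_X|X\in I]$ for a fixed
interval $I$ of length $b$. It is bounded and has constant term one, so it has
a bounded inverse in $\mathbb S_4$. Since
$|e^{td(x)}\mu_x-\mu_x|\le C\delta$, Lemma \ref{lem:emp}(ii) with a constant
functional gives
\begin{equation}\label{eq:near}
|\ell(\bar\mu)|\le C\delta|\ell|\qquad\text{for all }\ell\in\hat A^\perp.
\end{equation}

Let $u$ be $\bar\mu^{-1}(M_1-M_2)$ divided by the difference of the two means.
Then $u=t+u_2t^2+u_3t^3+u_4t^4$, and $\bar\mu^{-1}\mu_x=1+s(x)u$ for a scalar
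$s(x)$. Define $v=t+v_2t^2+v_3t^3+v_4t^4$ in the same way from the pair
$(\hat M_1,\hat M_2)$ spanning $\hat A$. Subtracting a multiple of $v$ from
$\bar\mu^{-1}\hat M_1$ shows that $\bar\mu^{-1}\hat A$ is spanned by $v$ and a
series $1+w_2t^2+w_3t^3+w_4t^4$. All these coefficients are bounded, because
the means are separated.

For $r=2,3,4$ define $\ell^{(r)}$ by
$\ell^{(r)}(\bar\mu y)=y_r-v_ry_1-w_ry_0$. These functionals are bounded and
belong to $\hat A^\perp$. Since $\ell^{(r)}(\bar\mu)=-w_r$, (\ref{eq:near})
gives $|w_r|\le C\delta$. With $\Delta_r=u_r-v_r$, we have
\[
\ell^{(r)}(e^{t\theta}\mu_x)=U_r(\theta)+s(x)W_r(\theta),\qquad
U_r=\frac{\theta^r}{r!}-v_r\theta-w_r,
\]
where
\[
W_2=\theta+\Delta_2,\qquad
W_3=\frac{\theta^2}2+u_2\theta+\Delta_3,\qquad
W_4=\frac{\theta^3}6+\frac{u_2\theta^2}2+u_3\theta+\Delta_4.
\]
The functional $W_l\ell^{(r)}-W_r\ell^{(l)}$ eliminates $s(x)$ and leaves
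$\tau_{rl}=U_rW_l-U_lW_r$. Put $\bar\tau=\max_{r,l}\|\tau_{rl}\|_\delta$ and
$|\Delta|=\max_r|\Delta_r|$. Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:taubar}
\bar\tau\le C(e_n/b)(\delta+|\Delta|).
\end{equation}

\emph{Step 2: a lower bound on $\bar\tau$.} Write $\tau_{rl}[j]$ for the
coefficient of $\theta^j$. Multiplying out gives $\tau_{23}[4]=1/12$ exactly.
Up to errors $O(\delta)$, which come from the $w_r$, it also gives
\begin{align*}
\tau_{23}[3]&=\tfrac13\Delta_2,&
\tau_{23}[2]&=\tfrac12\Delta_3-u_2v_2+v_3,\\
\tau_{24}[3]&=\tfrac12(u_3-u_2v_2),&
\tau_{24}[2]&=\tfrac12\Delta_4-u_3v_2+v_4,\\
\tau_{34}[3]&=\tfrac16\Delta_4-\tfrac12u_2v_3+\tfrac12v_4.
\end{align*}
Hence, again up to $O(\delta)$,
\[
2\tau_{24}[3]-\tau_{23}[2]=\tfrac12\Delta_3,\qquad
\tau_{24}[2]-2\tau_{34}[3]=\tfrac16\Delta_4-u_2\Delta_3+u_3\Delta_2.
\]
The value of $\tau_{23}[4]$ gives $\delta\le C\bar\tau/\delta^3$, and in
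particular $\bar\tau>0$. Since $\delta\le2B$, every coefficient of degree at
most three is bounded by $C\bar\tau/\delta^3$. The formula for $\tau_{23}[3]$
and the last display then bound $\Delta_2$, $\Delta_3$ and $\Delta_4$ in turn,
so that
\[
\delta+|\Delta|\le C\bar\tau/\delta^3.
\]
Substituting this in (\ref{eq:taubar}) and dividing by $\bar\tau$ gives
$\delta^3\le Ce_n/b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(iii)]
Take $R=2k-1$ and $b=2$, and let $\mathfrak A$ be the set of all
$k$-dimensional subspaces of $\mathbb S_R$. Let $C_0$ bound $|\mu_x|$ over
$\mathcal R_k$. For $\delta\ne0$ and $A,\tilde A\in\mathfrak A$, call
$(\ell^\circ,\ell,\theta)$ admissible if $\ell^\circ\in A^\perp$,
$\ell\in\tilde A^\perp$, $\theta$ lies between $0$ and $\delta$, and the
functional
\[
y\mapsto\ell^\circ(y)+\ell(e^{t\theta}y)-y_0
\]
has norm below $1/(4C_0)$. Let $\Omega(\delta)$ be the supremum over
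$(A,\tilde A)$ of the infimum of $|\ell|$ over admissible triples.

Lemma \ref{lem:polya}, at any $\theta$ between $0$ and $\delta$ with
$\tau(\theta)\ne0$, supplies an admissible triple for each pair. Projecting
$\ell^\circ$ and $\ell$ onto the annihilators of a nearby pair preserves
admissibility and does not increase $|\ell|$. Since $\mathfrak A$ is compact,
$\Omega(\delta)$ is finite.

Represent subspaces by their orthogonal projection matrices. The
Tarski--Seidenberg theorem then shows that $\Omega$ is semialgebraic. A
semialgebraic function on a half-line grows at most polynomially at infinity
(Bochnak, Coste and Roy, 1998, Proposition 2.6.1). Apply this to
$s\mapsto\Omega(\pm1/s)$. Because $\Omega$ is nonincreasing in $|\delta|$ on
each side of zero, there is $K\ge1$ with
$\Omega(\delta)+1\le C|\delta|^{-K}$ for $0<|\delta|\le2B$.

Suppose $d\ne0$, and let $\delta$ be a value of $d$ of largest modulus. Choose
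an admissible triple for $(A_P,\hat A)$ with $|\ell|\le C|\delta|^{-K}$. Since
$\ell^\circ(\mu_x)=0$, we have $\ell(e^{t\theta}\mu_x)\ge3/4$ for every $x$.
Because $d(0)=0$, there is $x_0$ with $d(x_0)=\theta$. As $d$ is Lipschitz,
$\ell(e^{td(x)}\mu_x)\ge1/2$ on an interval of length $c|\delta|^K$ containing
$x_0$. Lemma \ref{lem:emp}(ii) gives $|\delta|^K\le Ce_n|\delta|^{-K}$.
Therefore $\|d\|_\infty=O_p((\log n/n)^{1/(4K)})$, and any $\alpha<1/(4K)$
will do.
\end{proof}

\end{document}
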